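\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathcal Q}
\newcommand{\im}{\operatorname{im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\smat}[1]{\big[\begin{smallmatrix}#1\end{smallmatrix}\big]}
\title{Noise Exponents for Robust Feedback Rectification of Switched Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate feedback rectification uses static, mode-dependent gains to bring all modes of a switched linear system close to prescribed normal matrices in one common basis. We ask how the best tolerance that noisy data can certify depends on the noise bound $\delta$. For uniformly exciting data whose disturbance is at most a fixed fraction of $\delta$, this tolerance has exact order $\delta^\alpha$, where $\alpha$ depends only on the system and the prescribed poles. We determine all possible exponents. We have $\alpha=1$ precisely for exactly rectifiable systems. The other values are the rational numbers in $[0,1/2]$, and all of them occur with two modes, whereas a single mode only admits $0$ and reciprocals of integers. With two modes, a positive exponent can be exponentially small in the state dimension, and deciding whether the tolerance tends to zero is complete for the existential theory of the reals. The last two results, and all rational exponents in $(0,1/3]$, persist for four controllable modes with simple real poles.
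\end{abstract}

\section{Introduction}

Stable modes do not make a switched linear system stable~\cite{Liberzon}, so pole placement for such systems has to coordinate the closed-loop eigenvectors. Feedback rectification does this by assigning one eigenvector basis to all modes, which provides a common quadratic Lyapunov function~\cite{Honecker}. Within the informativity framework~\cite{vanWaarde}, Schmitz et al.~\cite{Schmitz} characterized when noise-free data allow such a design.

For disturbed data, Gernandt et al.~\cite{Gernandt} introduced \emph{approximate} rectification. In a common basis, every closed loop compatible with the data must lie within a tolerance $\varepsilon$ of its target. They gave an exact nonconvex test and a sufficient LMI, and proved stability under arbitrary switching when $\varepsilon$ is below the stability margin of the poles. Their notion also applies to systems that are not exactly rectifiable. This raises the question studied here: \emph{does the best tolerance tend to zero with the noise bound $\delta$, and how fast?}

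Earlier work suggests a simple answer. Eigenvector conditioning governs the robustness of pole assignment~\cite{Kautsky}, and a Jordan block of size $k$ turns a perturbation $\delta$ into an eigenvalue error $\delta^{1/k}$~\cite{Moro}. For switched systems, the counterpart of the Jordan form is simultaneous triangularization by feedback~\cite{Haimovich}. Picchiotti et al.~\cite{Picchiotti} recently proved that arbitrarily fast stabilization is equivalent to fixed-time stabilization, which is decided by a subspace recursion and achieved by triangularizing gains. This settles the qualitative question when all prescribed poles are zero. One might therefore expect a rate $\delta^{1/k}$, where $k$ is at most the state dimension $n$ and is computable by linear algebra. The lower bounds of~\cite{Tsiamis}, which concern the dependence of sample complexity on the controllability index, do not address this rate.

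We show that this expectation is correct for one mode and fails for two. For uniformly exciting data whose disturbance is at most a fixed fraction of $\delta$, the best tolerance has exact order $\delta^\alpha$ (Theorem~\ref{thm:power}). The set of all exponents is
\[
\{1\}\cup\big(\mathbb Q\cap[0,\tfrac12]\big),
\]
and two modes realize all of it (Theorem~\ref{thm:all}). With two modes, $1/\alpha$ can be finite and exponentially large in $n$, and deciding $\alpha>0$ is complete for the existential theory of the reals (Theorem~\ref{thm:hard}). Hence, unless $\mathrm P=\mathrm{NP}$, the best tolerance cannot be approximated within any factor in polynomial time, even from noise-free data. The two-mode constructions use repeated poles and an uncontrollable mode. Corollary~\ref{cor:regular} removes both features, at the price of four modes and the smaller range $\alpha\le1/3$.

Section~\ref{sec:problem} formulates the problem, and Section~\ref{sec:power} establishes the power law. Section~\ref{sec:all} determines all exponents, Section~\ref{sec:hard} treats small exponents and complexity, and Section~\ref{sec:regular} passes to controllable modes. Section~\ref{sec:example} presents a planar example.

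\medskip\noindent\textbf{Notation}. We use Euclidean and spectral norms. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$, and $\cond V=\|V\|/\sigma_{\min}(V)$. The pseudoinverse is $M^\dagger$, the unit vectors are $e_i$, and $\mathbf 1$ is the all-ones vector. We write $a\lesssim b$ or $a=O(b)$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Unless stated otherwise, $C$ depends only on the system, the poles, and the constants $\gamma,\theta$ in \eqref{eq:data}.

\section{Problem formulation}\label{sec:problem}
This section defines the best tolerance and the model-based quantity that will turn out to govern it.

\subsection{System, data, and best tolerance}
We consider
\[
x_{k+1}=A_{\sigma(k)}x_k+B_{\sigma(k)}u_k,\qquad \sigma(k)\in\Q=\{1,\ldots,Q\},
\]
with $x_k\in\R^n$, $u_k\in\R^m$, and feedback $u_k=F_{\sigma(k)}x_k$. As in~\cite{Gernandt}, the poles of mode $q$ are prescribed by a real block diagonal matrix $\Lambda_q$ with blocks $\lambda\in\R$ or $\smat{a&b\\-b&a}$. In particular, $\Lambda_q$ is normal. By a \emph{system} we mean the family $(A_q,B_q,\Lambda_q)_{q\in\Q}$.

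The data of mode $q$ satisfy $X_q^+=A_qX_q+B_qU_q+W_q$. For a noise bound $\delta\in(0,1]$, the compatible models are
\[
\Sigma_q^\delta=\{(A,B):\|X_q^+-AX_q-BU_q\|\le\delta\}.
\]
We fix $\gamma\ge1$ and $\theta\in[0,1)$ and assume for $Z_q=\smat{X_q\\U_q}$ that
\begin{equation}\label{eq:data}
\gamma^{-2}I\preceq Z_qZ_q^\top\preceq\gamma^2I,\qquad \|W_q\|\le\theta\delta,\qquad q\in\Q.
\end{equation}
The first condition makes $\delta$ a noise-to-signal ratio. The second excludes data that exhaust the noise bound, for which $\Sigma_q^\delta$ may be a single point. Rank-deficient data are covered in Remark~\ref{rem:rank}.

\begin{definition}[Best tolerance]
For nonsingular $V\in\R^{n\times n}$ and gains $F=(F_q)_q$, let
\[
\mathcal E(V,F)=\max_{q\in\Q}\sup_{(A,B)\in\Sigma_q^\delta}\|V^{-1}(A+BF_q)V-\Lambda_q\|.
\]
The \emph{best tolerance} of the data is $\varepsilon^\star=\inf_{V,F}\mathcal E(V,F)$.
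\end{definition}

Thus $\varepsilon^\star$ is the infimum of the common tolerances for which the data are informative in the sense of \cite[Definition~2]{Gernandt}.

\subsection{Error and conditioning of a basis}
For the true system and nonsingular $V$, set
\[
\err V=\max_q\min_{F_q}\|V^{-1}(A_q+B_qF_q)V-\Lambda_q\|,\qquad
\kappa(t)=\inf\{\cond V:\err V\le t\}.
\]
The system is \emph{exactly rectifiable} if $\err V=0$ for some $V$. Choose $N_q$ of full row rank with $\ker N_q=\im B_q$, and let $M_q=N_qA_q$. Then $\err V\le t$ if and only if there are matrices $E_q$ with
\begin{equation}\label{eq:basic}
M_qV=N_qV(\Lambda_q+E_q),\qquad \|E_q\|\le t,\qquad q\in\Q.
\end{equation}
For diagonal $\Lambda_q$, we call $M_qv-\lambda N_qv$ the \emph{residual} of a column $v$ of $V$ whose pole in mode $q$ is $\lambda$. We have $\err V\lesssim t$ if every residual is a combination of the columns of $N_qV$ with coefficients $O(t)$.

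We use quantifier elimination in the following form \cite[Chapter~14]{BPR}. Eliminating $N$ existential variables from a formula with at most two free variables and polynomials of degree at most $d$ produces polynomials of degree $d^{O(N)}$. For integer coefficients, the bit size grows by a factor of at most $d^{O(N)}$. The implied constants here are absolute.

\begin{lemma}[Growth of the condition number]\label{lem:growth}
If $\inf_V\err V=0$, then $\kappa(t)\asymp t^{-s}$ on $(0,1]$ for a rational $s\ge0$. For $n\ge2$, we have $s\le n^{Cn^2}$ with an absolute constant $C$.
\end{lemma}
\begin{proof}
Let $R_q=M_qV-N_qV\Lambda_q$. Condition \eqref{eq:basic} is solvable if and only if $R_qR_q^\top\preceq t^2N_qVV^\top N_q^\top$. Consider the set $\mathcal T$ of pairs $t>0$, $K\ge1$ for which some $V$ with $I\preceq V^\top V\preceq K^2I$ satisfies these inequalities. By taking principal minors, $\mathcal T$ is defined by polynomials of degree at most $4n$ and $n^2$ existential variables. Hence $\kappa$ is semialgebraic and has a Puiseux expansion at $0$ \cite[Chapter~3]{BPR}. Since $\kappa\ge1$ is nonincreasing, the first claim follows.

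The graph of $\kappa$ lies in the boundary of $\mathcal T$. For small $t$, it is therefore contained in the zero set of a nonzero polynomial of degree $n^{O(n^2)}$. Two distinct monomials $t^iK^j$ and $t^{i'}K^{j'}$ of this polynomial must have the same order along the graph. Thus $s=(i-i')/(j-j')$, which is at most the degree.
\end{proof}

\begin{definition}[Noise exponent]
Let $s$ be as in Lemma~\ref{lem:growth}, and set $s=\infty$ if $\inf_V\err V>0$. The \emph{noise exponent} of the system is $\alpha=1/(1+s)$.
\end{definition}

The exponent is invariant under a common state transformation, preliminary feedback, and multiplication of all $A_q$ and $\Lambda_q$ by one positive constant. We may therefore use convenient poles in our constructions. Rescaling afterwards ensures $\|\Lambda_q\|<1$, as required in~\cite{Gernandt}.

Replacing $V$ by $VS$ with $S=I+O(t)$ preserves \eqref{eq:basic} with new matrices $E_q=O(t)$, and changes the singular values of $V$ by bounded factors. The following standard fact~\cite[Chapter~II]{Kato} supplies a useful $S$.

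\begin{lemma}[Decoupling]\label{lem:decouple}
Let $\Lambda$ be normal and $\|E\|\le t$ with $t$ small. There is $S=I+O(t)$ such that $S^{-1}(\Lambda+E)S$ leaves every eigenspace of $\Lambda$ invariant. For real $E$ and real diagonal $\Lambda$, the matrix $S$ is real.
\end{lemma}
\begin{proof}
Let $P_\mu$ be the spectral projectors of $\Lambda$ and $\widetilde P_\mu=P_\mu+O(t)$ the corresponding Riesz projectors of $\Lambda+E$. Then $S=\sum_\mu\widetilde P_\mu P_\mu$ satisfies $SP_\mu=\widetilde P_\mu S$.
\end{proof}

\section{The power law}\label{sec:power}
This section shows that $\alpha$ is the exact rate of the best tolerance and computes it for a single mode.

\begin{theorem}[Power law]\label{thm:power}
For all $\delta\in(0,1]$ and all data satisfying \eqref{eq:data}, we have $\varepsilon^\star\asymp\delta^\alpha$.
\end{theorem}
\begin{proof}
The true model is compatible, so $\mathcal E(V,F)\ge\err V$. If $\|\Delta\|\le(1-\theta)\delta/\gamma$, then both models $(A_q\pm\Delta,B_q)$ are compatible. The triangle inequality gives $\mathcal E(V,F)\ge\|V^{-1}\Delta V\|$. A suitable $\Delta$ of rank one yields
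\begin{equation}\label{eq:lower}
\mathcal E(V,F)\ge\max\{\err V,\ \gamma^{-1}(1-\theta)\,\delta\cond V\}.
\end{equation}

Conversely, take $E_q$ from \eqref{eq:basic} with $t=\err V$, and define $F_q$ by
\[
F_qV=B_q^\dagger\big(V(\Lambda_q+E_q)-A_qV\big).
\]
Then $(A_q+B_qF_q)V=V(\Lambda_q+E_q)$ and $\|F_qV\|\lesssim(1+t)\|V\|$. Every compatible model satisfies $\|[A-A_q,\ B-B_q]\|\le2\gamma\delta$. Hence
\begin{equation}\label{eq:upper}
\mathcal E(V,F)\lesssim\err V+(1+\err V)\,\delta\cond V.
\end{equation}

If $s=\infty$, then \eqref{eq:lower} and \eqref{eq:upper} with $V=I$ give $\varepsilon^\star\asymp1$. Let $s<\infty$. Choose $V$ with $\err V\le\delta^\alpha$ and $\cond V\lesssim\delta^{-\alpha s}$. Since $1-\alpha s=\alpha$, \eqref{eq:upper} gives $\varepsilon^\star\lesssim\delta^\alpha$. On the other hand, any design with $\mathcal E=\mathcal E(V,F)\le1$ satisfies $\mathcal E\gtrsim\delta\kappa(\mathcal E)\gtrsim\delta\mathcal E^{-s}$ by \eqref{eq:lower}. Thus $\varepsilon^\star\gtrsim\delta^\alpha$.
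\end{proof}

\begin{remark}\label{rem:rank}
Suppose that $Z_q=\smat{I&0\\K_q&J_q}\widetilde Z_q$, where $K_q,J_q$ are fixed, $J_q$ has full column rank, and $\widetilde Z_q$ satisfies \eqref{eq:data}. This describes closed-loop experiments in which only some inputs are excited. By the proof of \cite[Proposition~4]{Gernandt}, every gain with finite worst-case error has the form $K_q+J_qG_q$. The map $(A,B)\mapsto(A+BK_q,BJ_q)$ sends $\Sigma_q^\delta$ onto the compatible set for $\widetilde Z_q$. Hence Theorem~\ref{thm:power} holds with the exponent of $(A_q+B_qK_q,B_qJ_q,\Lambda_q)_q$.
\end{remark}

\begin{proposition}[Gap and triangular designs]\label{prop:gap}
\begin{enumerate}
\item[(a)] If the system is exactly rectifiable, then $\alpha=1$. Otherwise, $\alpha\le1/2$.
\item[(b)] Suppose that there are gains $F_q$, a nonsingular $T$, and a partition of the indices into $k$ ordered classes for which all $\Lambda_q$ are block diagonal and all $T^{-1}(A_q+B_qF_q)T-\Lambda_q$ are strictly block upper triangular. Then $\alpha\ge1/k$.
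\end{enumerate}
\end{proposition}
\begin{proof}
(a) In the exactly rectifiable case, $\kappa$ is bounded. Otherwise, the kernel of the linear map $\mathcal L(V)=(M_qV-N_qV\Lambda_q)_q$ contains only singular matrices. Hence
\begin{equation}\label{eq:gap}
\sigma_{\min}(V)\le\dist(V,\ker\mathcal L)\lesssim\|\mathcal L(V)\|.
\end{equation}
By \eqref{eq:basic}, $\|\mathcal L(V)\|\lesssim\|V\|\err V$, so $s\ge1$.

(b) The usual scaling $V=T\diag(I,tI,\ldots,t^{k-1}I)$ gives $\err V\lesssim t$ and $\cond V\lesssim t^{1-k}$.
\end{proof}

\begin{remark}
The LMI in \cite[Corollary~7]{Gernandt} uses a reference basis $V_0$. Feasibility with tolerance $\varepsilon$ implies $VV^\top\succeq V_0V_0^\top$ and $\|V_0^{-1}((A_q+B_qF_q)V-V\Lambda_q)\|\le\varepsilon$. If $\alpha<1$, then \eqref{eq:gap} gives $\varepsilon\gtrsim1/\cond V_0$. For $0<\alpha<1$, no fixed reference basis therefore certifies arbitrarily small tolerances, although $\varepsilon^\star\to0$.
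\end{remark}

For one mode, the bound in Proposition~\ref{prop:gap}(b) is sharp. We use Rosenbrock's theorem~\cite{Rosenbrock}. Let a controllable pair have controllability indices $c_1\ge c_2\ge\cdots$, and let $\phi_1,\phi_2,\ldots$ be monic real polynomials, each divisible by the next, whose degrees sum to the state dimension. They can be assigned as invariant polynomials if and only if $\sum_{i\le j}\deg\phi_i\ge\sum_{i\le j}c_i$ for all $j$.

\begin{proposition}[One mode]\label{prop:one}
Let $Q=1$. If no gain assigns the characteristic polynomial of $\Lambda$, then $\alpha=0$. Otherwise, $\alpha=1/k$, where $k$ is the least size of the largest Jordan block of $A+BF$ over all such gains.
\end{proposition}
\begin{proof}
After feedback and a state transformation, $A=\diag(A_c,A_u)$ and $B=\smat{B_c\\0}$ with $(A_c,B_c)$ controllable. If $\inf_V\err V=0$, then the characteristic polynomial of $A_u$ divides that of $\Lambda$, so the latter is assignable. This proves the first claim. The real Jordan form and Proposition~\ref{prop:gap}(b) give $s\le k-1$. It remains to show $s\ge l:=k-1$ when $l\ge1$.

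For a set $J$ of distinct prescribed poles, write its total multiplicity as $n_J=n_J^c+n_J^u$, where $n_J^u$ is the multiplicity in $A_u$. Let $n^c$ be the size of $A_c$. We claim that one of the following holds:
\begin{enumerate}
\item[(i)] $A_u$ has a Jordan block of size greater than $l$;
\item[(ii)] $n_J^c>\sum_i\min(c_i,l|J|)$ for some $J$.
\end{enumerate}
Suppose that both fail. Split each $n^c_\mu$ into Jordan blocks of size $l$ and at most one smaller block. With $J=\{\mu:n^c_\mu>jl\}$, the associated invariant polynomials satisfy
\[
\sum_{i\le j}\deg\phi_i=n^c-n^c_J+jl|J|\ge n^c-\sum_{i>j}c_i=\sum_{i\le j}c_i.
\]
Rosenbrock's theorem then provides a closed loop with blocks of size at most $l$, a contradiction.

In case (i), let $J$ consist of all poles. In both cases, set $\pi(z)=\prod_{\mu\in J}(z-\mu)^l$. Suppose that $(A+BF)V=V(\Lambda+E)$ with $\|V\|=1$ and $\|E\|\le t$ small. Let $\mathcal I\subset\mathbb C^n$ be the spectral subspace of $\Lambda+E$ for the eigenvalues near $J$. By Lemma~\ref{lem:decouple}, $\dim\mathcal I=n_J$, and $\pi(\Lambda+E)$ has norm $O(t^l)$ on $\mathcal I$.

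In case (i), the lower block row $V_u$ satisfies $\pi(A_u)V_u=V_u\pi(\Lambda+E)$ with $\pi(A_u)\ne0$. Hence $\sigma_{\min}(V)\lesssim t^l$.

In case (ii), let $\mathcal R=\im[B,\ldots,A^{l|J|-1}B]$, which has dimension $\sum_i\min(c_i,l|J|)$, and let $\mathcal K=\{v:\pi(A)v\in\mathcal R\}$. Polynomial division shows that $\mathcal R$ and $\im\pi(A_c)$ span the controllable subspace. Thus $\dim\mathcal K=\dim\mathcal R+\dim\ker\pi(A_u)<n_J$. Choose a unit vector $\xi\in\mathcal I$ with $V\xi\perp\mathcal K$. Since $\pi(A+BF)-\pi(A)$ maps into $\mathcal R$,
\[
\sigma_{\min}(V)\le\|V\xi\|\lesssim\dist(\pi(A)V\xi,\mathcal R)\le\|V\pi(\Lambda+E)\xi\|\lesssim t^l.\qedhere
\]
\end{proof}

\section{The set of all noise exponents}\label{sec:all}
This section shows that rationality and the gap in Proposition~\ref{prop:gap} are the only restrictions on $\alpha$.

From now on, we specify a mode by listing equations for some coordinates of the successor state, marked by a prime. All other coordinates are set directly by the input. If the list reads $N_qx'=M_qx$, this means $A_q=N_q^\top M_q$ and $B_q=I-N_q^\top N_q$. For a group $x$ of state coordinates, $V_x$ denotes the corresponding rows of $V$. By \eqref{eq:basic}, an equation $x'=f$ in mode $q$ becomes $V_x(\Lambda_q+E_q)=V_f$.

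Index the coordinates of $\R^p$ by $0,\ldots,p-1$, and let $J$ be the shift $(Ju)_i=u_{i+1}$, with $u_p:=0$. The fractional exponents originate in the familiar pseudoeigenvectors of this Jordan block~\cite{Trefethen}.

\begin{lemma}[Approximate eigenvectors of the shift]\label{lem:shift}
Let $p\ge2$, $0\le r<p$, and $\tau>0$. If $\|u\|\le1$ and $\sigma_2([u,\,Ju])\le\tau$, then $|u_r|\le C\tau^{r/p}$, where $C$ depends only on $p$.
\end{lemma}
\begin{proof}
We may assume $u\ne0$ and $\tau\le1$. Set $y=u^\top Ju/\|u\|^2\in[-1,1]$. The product of the two singular values of $[u,\,Ju]$ is $\|u\|\,\|Ju-yu\|$, and the larger one is at most $\sqrt2\|u\|$. Hence $\|Ju-yu\|\le\sqrt2\tau$, which implies $|u_i-y^iu_0|\le\sqrt2p\tau$ for $0\le i\le p$. For $i=p$, this gives $|y^pu_0|\lesssim\tau$. Since $|u_0|\le1$, we obtain $|y^ru_0|\le|y^pu_0|^{r/p}\lesssim\tau^{r/p}$, and the claim follows.
\end{proof}

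The next theorem is the main result.

\begin{theorem}[All exponents]\label{thm:all}
The set of noise exponents of all systems is $\{1\}\cup(\mathbb Q\cap[0,1/2])$. Each value is attained by a system with two modes and real poles.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:growth} and Proposition~\ref{prop:gap} exclude all other values. The values $0$ and $1$ occur in Section~\ref{sec:example}. It suffices to realize $s=\ell+r/p$ for integers $\ell\ge1$, $p\ge2$, and $0\le r<p$.

\emph{The system.} The state consists of $x,f,g_1,g_{-1},a_1,\ldots,a_\ell\in\R^p$ and $h_1,h_{-1}\in\R$. With $\nu=\pm1$, the modes are
\begin{align*}
q=1:&\quad x'=f,\quad g_\nu'=\nu g_\nu,\quad h_\nu'=\nu h_\nu,\quad f_r'=h_1-h_{-1},\quad a_j'=2a_j\ \ (1\le j\le\ell),\\
q=2:&\quad x'=Jf+g_1+g_{-1},\quad a_1'=f,\quad a_j'=a_{j-1}\ \ (2\le j\le\ell).
\end{align*}
Here $f_r$ is coordinate $r$ of $f$. The matrices $\Lambda_1,\Lambda_2$ are diagonal. The pairs of corresponding diagonal entries are $(0,0)$ twice, each $(\nu,0)$ with multiplicity $p+1$, each $(\nu,1)$ with multiplicity $p-1$, and $(2,0)$ with multiplicity $\ell p$. Their total number is $n=(4+\ell)p+2$.

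\emph{Upper bound.} For $t\in(0,1]$, let $y=t^{1/p}$ and $w=(1,y,\ldots,y^{p-1})^\top$. Then
\begin{equation}\label{eq:pseudo}
Jw=yw-te_{p-1}.
\end{equation}
Let $V$ have the following columns. Unlisted components vanish, and $\mu\in\{0,1\}$.
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
column & poles & components\\
\midrule
$v_0$ & $(0,0)$ & $x=w/t$\\
$v_1(0)$ & $(0,0)$ & $f=w$\\
$v_1(\nu)$ & $(\nu,0)$ & $f=w$,\ \ $h_\nu=y^r$\\
$v_2(\nu)$ & $(\nu,0)$ & $g_\nu=w$\\
$v_3(\nu,\mu,i)$, $1\le i<p$ & $(\nu,\mu)$ & $x=e_i$,\ \ $f=\nu e_i$,\ \ $g_\nu=\mu e_i-\nu Je_i$,\ \ $h_\nu=\nu(e_i)_r$\\
$v_4(j,i)$, $1\le j\le\ell$, $0\le i<p$ & $(2,0)$ & $a_j=t^{-j}e_i$\\
\bottomrule
\end{tabular}
\end{center}
In mode~1, the three columns $v_1$ have residual $tN_1v_0$, and all other residuals vanish.

In mode~2, the columns of $N_2V$ include $x=w/t$, $x=e_{p-1}$, and all $a_j=t^{-j}e_i$. The $x$-component of the residual is $Jw$ for $v_1$, $w$ for $v_2$, and zero otherwise. The $a_1$-component is $O(1)$ for every column. For $j\ge2$, the $a_j$-component is nonzero only for $v_4(j-1,i)$, where it equals $t^{1-j}e_i$. By \eqref{eq:pseudo}, all residuals are combinations of the columns of $N_2V$ with coefficients $O(t)$. Thus $\err V\lesssim t$ once $V$ is known to be nonsingular.

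Clearly, $\|V\|\lesssim t^{-\ell}$. To bound the inverse, let $v=V\xi$. Collect the coefficients of $v_3(\nu,\mu,\cdot)$ in a vector $\xi_{\nu\mu}\in\operatorname{span}(e_1,\ldots,e_{p-1})$, and set $\xi_\nu=\xi_{\nu0}+\xi_{\nu1}$. Modulo $\R w$, the components of $v$ satisfy
\[
x\equiv\xi_1+\xi_{-1},\qquad f\equiv\xi_1-\xi_{-1},\qquad g_\nu\equiv\xi_{\nu1}-\nu J\xi_\nu.
\]
The basis $w,e_1,\ldots,e_{p-1}$ has a condition number bounded independently of $t$. Hence $\|\xi_{\nu\mu}\|\lesssim\|v\|$. The parts of $x$, $g_\nu$, and $f$ along $w$ then give the same bound for the coefficient of $v_0$, those of $v_2(\nu)$, and the sum of the three coefficients of $v_1$. The components $a_j$ bound the coefficients of $v_4$. Finally, $h_\nu$ bounds the coefficient of $v_1(\nu)$ by $O(y^{-r}\|v\|)$. Therefore, $\|V^{-1}\|\lesssim t^{-r/p}$ and $s\le\ell+r/p$.

\emph{Lower bound.} Let $V$ be any nonsingular solution of \eqref{eq:basic} with $t$ small. By Lemma~\ref{lem:decouple}, we may assume that $E_1$ is block diagonal with respect to the eigenspaces of $\Lambda_1$, that $E_1,E_2=O(t)$, and that $\|V\|=1$.

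The equation $V_{a_j}(\Lambda_1+E_1-2I)=0$ shows that $V_{a_j}$ vanishes outside the columns with poles $(2,0)$. Hence $V_{a_j}\Lambda_2=0$, and mode~2 gives $V_f=V_{a_\ell}E_2^\ell$. Consequently,
\begin{equation}\label{eq:phi}
0<\varphi:=\|V_f\|\lesssim t^\ell.
\end{equation}

A superscript $0$ will select the two columns with poles $(0,0)$, and a superscript $1$ all remaining columns. On the latter, $\Lambda_1+E_1$ has a bounded inverse. The equations of mode~1 thus give
\[
V_{g_\nu}^0=0,\qquad V_{h_\nu}^0=0,\qquad \|V_x^1\|\lesssim\varphi,\qquad V_f^0=V_x^0E_1^{00}.
\]
They also show that the row $z=V_{f_r}-V_{h_1}-V_{h_{-1}}$ satisfies $z(\Lambda_1+E_1)=0$. Hence $z^1=0$ and $z^0=V_{f_r}^0$.

Mode~2 gives $JV_f^0=V_x^0E_2^{00}+V_x^1E_2^{10}$. With $\eta=\sigma_2(V_x^0)$ and $\beta=1+\eta/\varphi$, it follows that
\[
\sigma_2([V_f^0,\,JV_f^0])\lesssim t(\eta+\varphi)=t\beta\varphi.
\]
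Choose a unit vector $\xi\in\R^2$ with $|z^0\xi|=\|z\|$. Lemma~\ref{lem:shift}, applied to $u=V_f^0\xi/\varphi$, yields
\begin{equation}\label{eq:z}
\|z\|\lesssim\varphi\,(t\beta)^{r/p}.
\end{equation}

We claim that $\sigma_{\min}(V)\lesssim\|z\|/\beta$. If $\eta\le\varphi$, this follows from $\sigma_{\min}(V)\le\|z\|$ and $\beta\le2$. If $\eta>\varphi$, then $V_x^0$ has full column rank, so $z^0=\zeta V_x^0$ for a row $\zeta$ with $\|\zeta\|\le\|z\|/\eta$. The combination $z-\zeta V_x$ of rows of $V$ contains $V_{f_r}$ with coefficient one. Its norm is $\|\zeta V_x^1\|\lesssim\|z\|\varphi/\eta$, which proves the claim.

Combining the claim with \eqref{eq:phi} and \eqref{eq:z}, we obtain
\[
\sigma_{\min}(V)\lesssim\varphi\,t^{r/p}\beta^{r/p-1}\lesssim t^{\ell+r/p}.
\]
Thus $s\ge\ell+r/p$.
\end{proof}

\section{Small exponents and computational complexity}\label{sec:hard}
We now encode quadratic equations in a rectification problem with two modes. The encoding is similar in spirit to Reineke's realization of projective varieties by invariant subspaces~\cite{Reineke}. Here it also has to control approximate solutions and condition numbers.

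Let $P,R,S\in\mathbb Q^{K\times(d+1)}$. For $w=(w_0,\ldots,w_d)^\top$ with $w_0=1$, define $\rho(w)\in\R^K$ by
\[
\rho_k(w)=(Sw)_k-(Pw)_k(Rw)_k.
\]
Let $D=\diag(1,\ldots,K)$. We consider the state $(a,b,c,g,w)$ with $a,b,c,g\in\R^K$, so that $n=4K+d+1$, and the modes
\begin{equation}\label{eq:gadget}
\begin{aligned}
q=1:&\quad a'=c,&& b'=g,&& c'=w_0\mathbf1,&& g'=Pw,&&\Lambda_1=0,\\
q=2:&\quad a'=Da,&& b'=Db+w_0\mathbf1,&& c'=Rw,&& g'=Sw,&&\Lambda_2=\diag(D,0).
\end{aligned}
\end{equation}
In both modes, exactly the coordinates $w$ are actuated. We write $N=N_1=N_2$.

\begin{lemma}[Encoding]\label{lem:encode}
The system \eqref{eq:gadget} has the following properties.
\begin{enumerate}
\item[(a)] If $\err V\le t\le1/2$, then there is $w$ with $w_0=1$, $\|w\|\le\cond V$, and
\[
|\rho_k(w)|\le2t\big(K+1+|(Rw)_k|\big),\qquad k=1,\ldots,K.
\]
\item[(b)] If $\inf_{w_0=1}\|\rho(w)\|=0$, then $\alpha>0$.
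\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix $k$ and set $\Gamma=\Lambda_2+E_2-kI$. Then $\sigma_{n-1}(\Gamma)\ge1/2$, and mode~2 gives $V_{a_k}\Gamma=0$ and $V_{b_k}\Gamma=V_{w_0}$. Write $V_{b_k}=\beta V_{a_k}+z$ with $z\perp V_{a_k}$. Since $V_{a_k}$ spans the left kernel of $\Gamma$, we have $\|z\|\le2\|V_{w_0}\|$. The remaining equations yield $zE_1=V_{g_k}-\beta V_{c_k}$ and then
\[
zE_1^2=e_k^\top PV_w-\beta V_{w_0},\qquad
zE_1(\Lambda_2+E_2)=e_k^\top SV_w-\beta\,e_k^\top RV_w.
\]
Multiply both identities by $\xi=V_{w_0}^\top/\|V_{w_0}\|^2$, and set $w=V_w\xi$. This vector is independent of $k$ and satisfies $w_0=1$ and $\|w\|\le\cond V$. We obtain
\[
|(Pw)_k-\beta|\le2t^2,\qquad |(Sw)_k-\beta(Rw)_k|\le2(K+1)t,
\]
which implies (a).

(b) Let $t\in(0,1]$. Choose $\bar w$ with $\bar w_0=1$ and $\|\rho(\bar w)\|\le t^{K+2}$. Set $\beta=P\bar w$ and $T=(1+\|R\bar w\|)/t$. For $1\le k\le K$ and $1\le i\le d$, define columns by their nonzero components:
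\begin{align*}
v_1(k)&:\ (a,b)=T^2(e_k,\beta_ke_k), & v_4(k)&:\ b=t^kD^{-k-1}\mathbf1,\\
v_2(k)&:\ (c,g)=T(e_k,\beta_ke_k), & v_5(k)&:\ g=t^{K+1}e_k,\\
v_3&:\ w=\bar w,\ \ b=-D^{-1}\mathbf1, & v_6(i)&:\ w=\eta e_i.
\end{align*}
Here $\eta>0$ is chosen last. The column $v_1(k)$ has poles $(0,k)$, and all others have poles $(0,0)$. The vectors $D^{-k-1}\mathbf1$ form a Vandermonde basis of $\R^K$. Hence $v_1,v_4$ span the $(a,b)$-space, $v_2,v_5$ span the $(c,g)$-space, and $V$ is nonsingular.

Apart from those of $v_6$, the nonzero residuals are as follows.
\begin{itemize}
\item In mode~1, $v_2(k)$ has residual $T^{-1}Nv_1(k)$, and $v_3$ has residual $T^{-1}\sum_kNv_2(k)$. The residual of $v_5(k)$ is $b=t^{K+1}e_k$, a combination of the $Nv_4(j)$ with coefficients $O(t^{K+1-j})=O(t)$.
\item In mode~2, $v_4(1)$ has residual $-tNv_3$, and $v_4(k)$ has residual $tNv_4(k-1)$ for $k\ge2$. The residual of $v_3$ is
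\[
T^{-1}\sum_k(R\bar w)_kNv_2(k)+t^{-K-1}\sum_k\rho_k(\bar w)Nv_5(k).
\]
\end{itemize}
All coefficients are $O(t)$, with constants independent of $\bar w$. The residuals of $v_6(i)$ are $O(\eta)$, and $NV$ has full row rank and does not depend on $\eta$. For sufficiently small $\eta$, we therefore have $\err V\lesssim t$.
\end{proof}

Recall that $\exists\R$ is the class of problems reducible in polynomial time to the real solvability of polynomial equations and inequalities. It contains $\mathrm{NP}$. The following problem, called ETR-INV, is $\exists\R$-complete~\cite{Abrahamsen}: decide whether a system of equations of the forms $x=1$, $x+y=z$, and $xy=1$ has a solution with all variables in $[1/2,2]$.

\begin{theorem}[Small exponents and hardness]\label{thm:hard}
\begin{enumerate}
\item[(a)] For every $d\ge2$, there is a system with two modes, real poles, and $n=5d+1$ such that $0<\alpha<2^{2-d}$.
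\item[(b)] For systems with rational entries, deciding whether $\alpha>0$ is $\exists\R$-complete. Hardness holds for two modes with real poles, $B_1=B_2$, and $\Lambda_1=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Apply Lemma~\ref{lem:encode} to the $K=d$ equations
\[
w_1\cdot w_0=0,\qquad w_2\cdot w_1=w_0,\qquad w_j\cdot w_j=w_{j+1}\quad(2\le j<d),
\]
where the second factor is always $(Rw)_k$. Taking $w_1=\tau$ and $w_j=\tau^{-2^{j-2}}$ for $j\ge2$ gives $\|\rho(w)\|=\tau$. Hence $\alpha>0$.

If $\err V\le t$ with $t$ small, Lemma~\ref{lem:encode}(a) successively gives $|w_1|\lesssim t$, $|1-w_1w_2|\lesssim t$, $|w_2|\gtrsim1/t$, and $|w_{j+1}|\ge w_j^2/2$. Thus $\cond V\ge|w_d|\gtrsim t^{-2^{d-2}}$, that is, $s\ge2^{d-2}$.

(b) Given an instance of ETR-INV, introduce for each variable $x$ two variables $u,v$ and the equations $(x-\frac12)(2-x)=v$ and $u\cdot u=v$. These express $x\in[1/2,2]$. The enlarged system has the form $\rho(w)=0$, and \eqref{eq:gadget} can be constructed in polynomial time. If the instance is solvable, then $\alpha>0$ by Lemma~\ref{lem:encode}(b).

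Conversely, let $\alpha>0$. For every small $t$, Lemma~\ref{lem:encode}(a) provides a vector $w$, and the added equations give
\[
\big|u^2+(x-\tfrac12)(x-2)\big|\lesssim t(1+|x|+|u|),\qquad |v-u^2|\lesssim t(1+|u|).
\]
These vectors are therefore bounded as $t\to0$. Any accumulation point solves the instance.

For membership in $\exists\R$, we use a standard argument, cf.~\cite{Buergisser}. Let $L$ be the input length. Apply quantifier elimination to the projection of the set $\mathcal T$ from Lemma~\ref{lem:growth} onto $t$. If $\inf_V\err V$ is positive, it is a root of a nonzero integer polynomial with coefficients of bit size $2^{\operatorname{poly}(L)}$. By Cauchy's root bound, it then exceeds $t_0=2^{-2^{\pi(L)}}$ for a fixed polynomial $\pi$. Hence $\alpha>0$ if and only if $\err V\le t_0$ for some $V$. This is an existential formula of polynomial size, because $t_0$ is defined by repeated squaring, and $\|E_q\|\le t_0$ means $t_0^2I-E_q^\top E_q=C_q^\top C_q$ for some $C_q$.
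\end{proof}

For noise-free data with $Z_q$ of full row rank and $\delta=0$, the best tolerance equals $\inf_V\err V$. An approximation within any multiplicative factor would decide whether this number is zero. Unless $\mathrm P=\exists\R$, and in particular unless $\mathrm P=\mathrm{NP}$, no such approximation is computable in polynomial time. By contrast, exact rectifiability with prescribed real poles is an independent transversal problem for subspaces \cite[Proposition~13]{Schmitz}, which matroid intersection solves in polynomial time.

\section{Controllable modes with simple poles}\label{sec:regular}
This section shows that the preceding phenomena require neither uncontrollable modes nor repeated poles.

\begin{lemma}[Regularization]\label{lem:regular}
Given a system with $Q$ modes, dimension $n$, real poles, and growth rate $s$, there is a system with $Q+2$ controllable modes, dimension $2n$, simple real poles in every mode, and growth rate $s+1$. For rational input, it can be constructed in polynomial time.
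\end{lemma}
\begin{proof}
Let $\Theta=\diag(\Theta_1,\Theta_2)=L\diag(1,\ldots,2n)$ with $n\times n$ blocks $\Theta_i$ and an integer $L>1+2\max_q\|\Lambda_q\|$. For the state $(x,z)\in\R^{2n}$, let $z$ be fully actuated and define
\[
\begin{array}{lll}
q\le Q:& x'=A_qx+z+B_qu,&\text{poles }\Theta+\diag(\Lambda_q,0),\\
q=Q+1:& x'=z,&\text{poles }\Theta,\\
q=Q+2:& x'=z,&\text{poles }\Theta+\diag(0,I).
\end{array}
\]
All modes are controllable and have simple poles. Denote the new growth rate by $\hat s$.

Let $V$ satisfy \eqref{eq:basic} for the original system, with $t\le1$. Set
\[
\widehat V=\begin{bmatrix}V&0\\V\Theta_1&tV\end{bmatrix},\qquad E=\begin{bmatrix}0&tI\\0&0\end{bmatrix}.
\]
Then $\widehat V$ satisfies \eqref{eq:basic} for the new system, with perturbations $E+\diag(E_q,0)$ for $q\le Q$ and $E$ for the last two modes. Since $\cond\widehat V\lesssim t^{-1}\cond V$, we get $\hat s\le s+1$.

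Conversely, let $\widehat V$ satisfy \eqref{eq:basic} for the new system with $t$ small, and write $\widehat V_x=[V,\ Y]$. Subtracting the equations of the last two modes gives $[0,\ Y]=[V,\ Y]\Delta$ with $\Delta=O(t)$. Hence $Y=VG$ for $G=\Delta_{12}(I-\Delta_{22})^{-1}=O(t)$. After multiplying $\widehat V$ from the right by $\smat{I&-G\\0&I}$, we may assume $Y=0$, with all perturbations still $O(t)$. Then $V$ is nonsingular, and mode $Q+1$ gives
\[
\widehat V_z=[V(\Theta_1+E_{11}),\ VE_{12}],\qquad E_{11},E_{12}=O(t).
\]
It follows that $\sigma_{\min}(\widehat V)\le\sigma_{\min}(VE_{12})\lesssim t\,\sigma_{\min}(V)$, so $\cond\widehat V\gtrsim t^{-1}\cond V$. Substituting $\widehat V_z$ into the first block column of mode $q\le Q$ yields $M_qV=N_qV(\Lambda_q+O(t))$. Thus $\err V\lesssim t$ and $\hat s\ge s+1$. Both inequalities include the case $s=\infty$.
\end{proof}

\begin{corollary}\label{cor:regular}
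Consider systems with four controllable modes and simple real poles in every mode. Every rational number in $(0,1/3]$ is the noise exponent of such a system. For each $d\ge2$, one of them has $n=10d+2$ and $0<\alpha<2^{2-d}$. Deciding $\alpha>0$ is $\exists\R$-complete on this class.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:regular} to the systems in Theorems~\ref{thm:all} and~\ref{thm:hard}.
\end{proof}

\section{Example}\label{sec:example}
\emph{Setup.} We consider the planar single-input modes
\[
A_1=0,\quad B_1=\smat{1\\0},\qquad A_2=\smat{0&1\\0&0},\quad B_2=\smat{0\\1}.
\]
For $V$ with rows $r_1=(a,b)$ and $r_2=(c,d)$, condition \eqref{eq:basic} gives
\[
\err V=\max\Big\{\frac{\|r_2\Lambda_1\|}{\|r_2\|},\ \frac{\|r_2-r_1\Lambda_2\|}{\|r_1\|}\Big\}.
\]

\emph{Specification.} Four choices of poles lead to four different rates.
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
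$\Lambda_1$ & $\Lambda_2$ & order of $\varepsilon^\star$\\
\midrule
$\diag(\frac12,0)$ & $\diag(0,\frac12)$ & $\delta$\\
$0$ & $0$ & $\delta^{1/2}$\\
$\diag(0,\frac12)$ & $\diag(0,\frac12)$ & $\delta^{1/3}$\\
$\frac12I$ & $\frac12I$ & $1$\\
\bottomrule
\end{tabular}
\end{center}

\emph{Results.} In the first row, $V=\smat{1&1\\0&1/2}$ has error zero. In the second, $\err V=\|r_2\|/\|r_1\|$, so $\kappa(t)=1/t$ for $t\le1$. In the last, $\err V\ge1/2$.

For the third row, let $\|V\|=1$ and $\err V\le t$ with $t$ small. Then $|c|\le t$, $|d|\lesssim t|c|$, and $|b|\lesssim t$. Hence $\cond V=1/|\det V|\gtrsim t^{-2}$. This order is attained by
\[
V=\begin{bmatrix}1&t\\t&0\end{bmatrix},\qquad F_1=\begin{bmatrix}\frac12&-\frac1{2t}\end{bmatrix},\qquad F_2=\begin{bmatrix}-\frac t2&\frac12+t\end{bmatrix},
\]
whose nominal error is $\sqrt5\,t/2$. Thus $s=2$ and $\alpha=1/3$.

The first and third rows prescribe the same spectrum in each mode and differ only in how the poles are paired. In the third row, no gains make the closed loops simultaneously triangular with the prescribed pole pairs on the diagonal, since Proposition~\ref{prop:gap}(b) would give $\alpha\ge1/2$. The tolerance nevertheless tends to zero, and this requires high gain. Indeed, any gain $F_1=[f_1,\ f_2]$ with error at most $t$ satisfies $f_1=\frac12+O(t)$ by taking traces, and $f_1a+f_2c=O(t)$. Since $|a|\to1$ and $|c|\le t$, we obtain $|f_2|\gtrsim1/t$.

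\section{Conclusion}
For data satisfying \eqref{eq:data}, the best rectification tolerance follows an exact power law in the noise bound, and we determined every exponent that can occur. The description by Jordan blocks is valid for one mode, but two modes already produce arbitrary rational exponents up to $1/2$ and an $\exists\R$-complete convergence problem. These results concern specially structured systems and make no claim about generic ones. It remains open whether exponents in $(1/3,1/2)$ occur for controllable modes with simple poles, and where the largest finite value of $1/\alpha$ lies between $2^{\Omega(n)}$ and $n^{O(n^2)}$.

\section*{AI Disclosure}
This manuscript, including its proofs, was produced by an AI system (Claude). It has not been refereed or formally verified.

\end{document}
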